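\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,bm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\def\S{\Sigma}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\e{\varepsilon}
\def\J{\mathcal{J}}
\def\Z{\mathcal{Z}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\x{{\bm x}}
\def\X{{\bm X}}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\gap}{gap}

\begin{document}

\title{Equilibrium Selection in Long Range Games with Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $N$-player games on a torus, with finitely many states, positive optimal jump rates, and smooth position dependent costs of potential type. Players interact through a Kac kernel whose range shrinks slowly as $N\to\infty$. The kernel is an $s$-stable density, with $s$ below an explicit threshold depending on the game; for attractive two body interactions every $s<1$ is allowed. No order structure or global monotonicity is assumed. We show that: a) the closed-loop Nash equilibrium converges to the global minimizer of the local potential, throughout any connected region where this minimizer is unique and nondegenerate and where the coupling is weak at some point; b) given a mean field game of this class with $q$ states, if the horizon and the initial law vary in a prescribed way inside an arbitrarily small ball of the $q$-dimensional torus, then the whole population outside the ball selects minimizers of the potential. The analogue of a) holds for all equilibria of the limit long range game, and we show that this analogue fails for kernels with compact support.
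\end{abstract}

\maketitle

\section{Introduction}

In a game with mean field interaction, a player in state $x$ pays a cost $f(x,m)$, where $m$ is the empirical measure of the population. When $f$ is not monotone the limit game may have many equilibria, even if each $N$-player game has only one. It is then natural to ask which equilibria are produced by large finite populations. For \emph{potential} games, whose equilibria are the critical points of a functional, the natural candidates are the global minimizers.

Albertini and Dai Pra \cite{ADP} give each player a position $u$ and let the interaction depend on it. We consider their \emph{low resolution models}, in the form
\begin{equation}\label{lowres}
F(x,m,u)=\int\varphi_\e(u-v)\,f\big(x,(\varphi_\e*m)(v),v\big)\,dv ,
\end{equation}
where $m(v)$ is the law of the states at position $v$ and $\varphi_\e$ is a kernel of range $\e$. If $f$ is linear in the measure, this is a Kac interaction. They prove that every equilibrium of the limit \emph{long range game} yields an approximate Nash equilibrium, and they point out that the limit of perfect resolution is singular.

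Formally, as $\e\to0$ the game splits into independent mean field games, one for each position. Statistical mechanics suggests that more survives in the limit: the Kac scaling removes the metastable branches of mean field theory and leaves the Maxwell construction \cite{KUH,LP}. There, however, Gibbs measures favor minimizers from the outset, whereas equilibria of a game are merely critical points. We prove that a Maxwell rule holds for games too, when the kernel has heavy enough tails. We work with smooth finite state potential games whose optimal rates are positive, and with ranges $\e=\e_N\to0$ such that $N\e^{3d+4}\to\infty$, where $d$ is the dimension of the position space.
\begin{itemize}
\item[a)] \emph{Maxwell rule} (Theorem \ref{th:maxwell}). Take a connected region in which the local potential has a unique nondegenerate minimizer, and suppose that the coupling is weak, for instance monotone, at one of its points. Then the closed-loop Nash equilibrium converges to that minimizer in the whole region, however many equilibria the local games have. The rate is algebraic if $\e$ is a power of $N$. All equilibria of the long range game converge as well.
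\item[b)] \emph{Selection for mean field games} (Theorem \ref{th:select}). Given a mean field game with $q$ states, put the players on $\T^q$ and let horizon and initial law sweep a large enough range inside one small ball. Outside the ball the Nash equilibrium concentrates on the minimizers of the potential, for every initial law of full support and with no nondegeneracy condition. Inside, the values of the players converge to the solution of the master equation generated by the minimizers, on any prescribed compact range of data, which may contain shocks. Every player optimizes, and the construction uses no knowledge of the equilibria.
\item[c)] \emph{The tails matter} (Theorem \ref{th:finite}). For every even $C^1$ kernel with compact support on the line, the last assertion in a) is false for some game with three states.
\end{itemize}

The mechanism is as follows. Deforming the position space gives a balance law $\nabla e+\dv S=Y$, where $e\ge0$ is the excess of potential over its local minimum and $S$ is a stress caused by oscillations at scale $\e$. We have no a priori control on these oscillations. The key point is that for heavy tails $|S|\le s'e$ with $s'<1$. The balance law is then elliptic and has a unique continuation property, so that $e$ vanishes throughout the region as soon as it vanishes on a ball.

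Selection of minimizers by symmetric $N$-player games is known for closed-loop equilibria of a two state model \cite{CDFP}. For open-loop equilibria it is known in linear quadratic games \cite{DF,CDi} and, for generic initial data, in submodular games \cite{DJS}. For general finite state potential games, Cecchin and Delarue \cite{CDe} obtain it from a vanishing common noise, with a continuum of players and modified costs. The general convergence theorems for Nash equilibria, such as \cite{La} and the non-exchangeable theory of \cite{Dj}, identify limits as weak or relaxed equilibria without choosing among them.

Several ideas used here come from elsewhere. The spread of an equilibrium from a region of uniqueness is the principle of global games \cite{CvD}, of contagion in coordination games \cite{Mo,Pe}, and of spatial coupling in coding theory, where \cite{YJNP} uses a shift of the profile; these arguments rely on an order structure. Interfaces in an Ising game with Kac interaction are studied in \cite{FKP}. Stress tensors are a classical tool for phase transitions \cite{Al}. The range $s<1$ is the strongly nonlocal regime of \cite{GM}, where an energy bound makes the excess small by hypothesis. Our continuation argument uses a Hopf barrier, and is related to the theory of adjoint solutions of elliptic equations \cite{Ba}.

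We stress that the geometry is essential to our proofs. They do not settle the selection problem for the symmetric $N$-player game, and they do not cover rates that can vanish.

Section 2 defines the $N$-player game, and Section 3 the limit games. The main theorems are stated in Section 4. Section 5 contains an example and the counterexample c), and Section 6 the remaining proofs.

\section{The $N$-player game}

Let $\S$ be a set with $q\ge2$ elements, $P(\S)\subset\R^\S$ the simplex, and $P^\circ(\S)$ its relative interior. For $V\in\R^\S$ we write $\nabla V(x)=(V(y)-V(x))_{y\ne x}$. The position space is $\T^d=\R^d/\mathbb{Z}^d$, and functions on it are regarded as periodic functions on $\R^d$. We take $N^{1/d}$ to be an integer, cut $\T^d$ into $N$ equal cubes $C_i$, and put player $i$ at the center $u_i$ of $C_i$.

The initial states $X_i(0)$ are independent with laws $m_0(u_i)$, where $m_0:\T^d\to P^\circ(\S)$ is smooth. Player $i$ chooses her jump rates $\alpha^i(t,\x)\in[0,\infty)^{\S\setminus\{x_i\}}$ as functions of time and of the whole configuration $\x\in\S^N$, integrable on $[0,T]$. Her cost is
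\[
J^N_i=\E\Big[\int_0^T\big(L(X_i(t),\alpha^i(t,\X_t),u_i)+F^N_i(\X_t)\big)dt+G^N_i(\X_T)\Big].
\]
A \emph{Nash equilibrium} is a vector of strategies from which no player can lower her cost by deviating alone.

\medskip\noindent
\emph{Assumption 1.} The function $L(x,a,u)$ is continuous, and it is smooth in $(a,u)$ for $a$ in the open orthant. There $\nabla_a^2L\ge c(u)I$, with $c$ smooth and positive, and $\nabla_aL(x,\cdot,u)$ maps the open orthant onto $\R^{\S\setminus\{x\}}$.
\medskip

An example is $\sum_{y\ne x}(a_y^2/2+\eta\,a_y\log a_y)$ with $\eta>0$. The minimum in $H(x,p,u):=-\min_a[a\cdot p+L(x,a,u)]$ is attained at a single point $a^*(x,p,u)$, which is smooth in $(p,u)$ and has positive entries. Moreover
\begin{equation}\label{gap}
\gap(x,a,p,u):=L(x,a,u)+a\cdot p+H(x,p,u)\ge\tfrac12c(u)\,|a-a^*(x,p,u)|^2 .
\end{equation}

\medskip\noindent
\emph{Assumption 2.} The functions $f,g:\S\times P(\S)\times\T^d\to\R$ are smooth. There are smooth $\F,\G:\R^\S\times\T^d\to\R$ such that $f(x,m,u)-\partial_{m_x}\F(m,u)$ and $g(x,m,u)-\partial_{m_x}\G(m,u)$ do not depend on $x$.
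\medskip

Fix $s\in(0,1)$, and let $\varphi$ be the probability density on $\R^d$ with Fourier transform $e^{-|\theta|^s}$. It is smooth and radial, and
\begin{equation}\label{kernel}
C^{-1}(1+|v|)^{-d-s}\le\varphi(v)\le C(1+|v|)^{-d-s},\qquad(1+|v|)\,|\nabla\varphi(v)|\le C\varphi(v).
\end{equation}
The first estimate is classical \cite{BG}. The second follows from it, because $-\varphi'(r)/(2\pi r)$ is the radial profile of the same density in dimension $d+2$. For any kernel $\psi$ we write $\psi_\e=\e^{-d}\psi(\cdot/\e)$, and we set $Kw:=\varphi_\e*w$.

Given $\x\in\S^N$, let $m_\x(u)=\delta_{x_i}$ for $u\in C_i$. The \emph{local empirical measure} is $Km_\x$. As in \eqref{lowres}, put
\[
F^\e(y,\x,u)=\int_{\R^d}\varphi_\e(u-v)\,f\big(y,Km_\x(v),v\big)\,dv,
\]
and define $G^\e$ from $g$ in the same way.

\medskip\noindent
\emph{Assumption 3.} We have $\e=\e_N\to0$ and $N\e^{3d+4}\to\infty$. Uniformly in $i$ and $\x$,
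\[
|F_i^N(\x)-F^\e(x_i,\x,u_i)|+|G_i^N(\x)-G^\e(x_i,\x,u_i)|\le C(N\e^d)^{-1/d}.
\]

By \eqref{kernel}, this tolerance allows one to replace the convolutions by normalized sums over the other players, as in \cite{ADP}. From now on $N$ is large. Set
\[
C_0=T\big(\sup|H(\cdot,0,\cdot)|+\sup|f|+1\big)+\sup|g|+1 ,
\]
and fix $\kappa>0$ such that all entries of $a^*(x,p,u)$ lie in $[2\kappa,1/(2\kappa)]$ when $|p|_\infty\le2C_0$. Rates in this interval are called \emph{inner}. The next fact is standard; compare \cite{GMS}.

\begin{prop}\label{pr:nash}
Under Assumptions 1--3 there is a Nash equilibrium, unique up to null sets of times. Its rates are inner.
\end{prop}

We denote this equilibrium by $(\alpha^i)$, its state process by $\X$, and its value functions by $V^{N,i}(t,\x)$. We also put $\hat n(t,u)=Km_{\X_t}(u)$.

\section{Long range game: the local potential}

A \emph{flow} is a pair $z=(m,j)$, where $m:[0,T]\to P^\circ(\S)$ is Lipschitz, $j_{xy}=m_xa_{xy}$ with measurable rates $a_{xy}(t)\in[\kappa,1/\kappa]$, and $\dot m_y=\sum_{x\ne y}(j_{xy}-j_{yx})$. Flows form a convex set, and so do flows with inner rates. They satisfy $m_x(t)\ge e^{-qT/\kappa}m_x(0)$. Let $\Z(u)$ be the set of flows with $m(0)=m_0(u)$. To \emph{restart} a flow at $u$ is to keep its rates and replace its initial law by $m_0(u)$. This changes it by at most $C|m(0)-m_0(u)|$, uniformly in time.

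Let $\la\cdot,\cdot\ra$ and $\|\cdot\|$ be the scalar product and the norm of $\mathcal H=L^2([0,T];\R^\S)\times\R^\S$. A path $m$ is identified with $(m,m(T))\in\mathcal H$. The \emph{local potential} is $\J_u(z)=A_u(z)+B_u(m)$, where
\[
A_u(z)=\int_0^T\sum_xm_xL(x,a_x,u)\,dt,\qquad B_u(m)=\int_0^T\F(m(t),u)\,dt+\G(m(T),u).
\]
We write $B_u'(m)\in\mathcal H$ for the gradient of $B_u$, and $\J^*(u)=\inf_{\Z(u)}\J_u$. Restarting shows that $\J^*$ is Lipschitz.

Let $h=(h(\cdot),h_T)\in\mathcal H$, and let $V$ solve
\[
-\dot V(t,x)+H(x,\nabla V(t,x),u)=h(t,x),\qquad V(T)=h_T .
\]
The \emph{best response} to $h$ at $u$ starts from $m_0(u)$ and uses the rates $a^*(x,\nabla V(t,x),u)$. It is unaffected by terms of $h$ that do not depend on $x$. For all fields $h$ used below one has $|V|\le C_0$ up to such terms, so best responses are inner.

An equilibrium of the \emph{local mean field game} at $u$ is a flow $z$ which is the best response to $\bm f_u(m):=(f(\cdot,m(\cdot),u),g(\cdot,m(T),u))$, or equivalently to $B'_u(m)$. An equilibrium of the \emph{long range game} is a measurable family $z(u)$ such that each $z(u)$ is the best response at $u$ to $\int\varphi_\e(u-v)\bm f_v(Km(v))\,dv$.

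We need three elementary formulas. The first order Taylor remainder of $A_u$ at $\bar z$ is
\[
D_u(z|\bar z)=\int_0^T\sum_xm_x\big[L(x,a_x,u)-L(x,\bar a_x,u)-\nabla_aL(x,\bar a_x,u)\cdot(a_x-\bar a_x)\big]dt .
\]
In particular $A_u$ is convex. Markov evolutions contract the $\ell^1$ norm, so
\[
|m(t)-\bar m(t)|_1\le|m(0)-\bar m(0)|_1+2\sqrt{qT}\Big(\int_0^T\sum_xm_x|a_x-\bar a_x|^2dt\Big)^{1/2}.
\]
Hence, with $\gamma(u):=c(u)/(4qT(T+1))$,
\begin{equation}\label{convex}
D_u(z|\bar z)\ge\frac{c(u)}2\int_0^T\sum_xm_x|a_x-\bar a_x|^2dt\ge\frac{\gamma(u)}2\|m-\bar m\|^2-C|m(0)-\bar m(0)| .
\end{equation}
If $\bar z$ is the best response to $h$, differentiating $m\cdot V$ in time gives, for every flow $z$,
\begin{equation}\label{verif}
A_u(z)+\la h,m\ra=m(0)\cdot V(0)+D_u(z|\bar z).
\end{equation}
In particular, if $\bar z$ is a local equilibrium and $V$ corresponds to $h=B'_u(\bar m)$, then
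\begin{equation}\label{expand}
\begin{split}
\J_u(z)-\J_u(\bar z)={}&V(0)\cdot(m(0)-\bar m(0))+D_u(z|\bar z)\\
&+B_u(m)-B_u(\bar m)-\la B'_u(\bar m),m-\bar m\ra .
\end{split}
\end{equation}

Let $\Lambda$ bound the operator norms of $\nabla_m^2\F$ and $\nabla_m^2\G$ on $P(\S)\times\T^d$. Let $\Lambda_-(u)$ be the least $\lambda\ge0$ such that $\F(\cdot,u)$ and $\G(\cdot,u)$ become convex on $P(\S)$ after adding $\lambda|m|^2/2$. It is continuous in $u$, and it vanishes when the local game is monotone.

\begin{defn}
A position $u$ is \emph{regular} if $\J_u$ has a minimizer $z^*(u)$ in $\Z(u)$ such that, for some $c'>0$,
\begin{equation}\label{growth}
\J_u(z)-\J^*(u)\ge c'\|m-m^*(u)\|^2\qquad\text{for all }z\in\Z(u).
\end{equation}
It is \emph{weakly coupled} if $2\Lambda_-(u)<\gamma(u)$.
\end{defn}

Regularity concerns only the global minimizer, and does not limit the number of equilibria. It corresponds to the stability notion of \cite{BC,CS}. To characterize it, solve the equations for $(V,m)$ with $h=B_u'(m)$ backward in time from $m(T)=\mu$, $V(T)=\nabla_m\G(\mu,u)$. The \emph{shooting map} $\mu\mapsto m(0)$ is smooth on the open set where the solution exists on $[0,T]$ and stays in $P^\circ(\S)$.

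\begin{lem}\label{le:regular}
Under Assumptions 1 and 2, minimizers of $\J_u$ on $\Z(u)$ exist and are local equilibria. A position is regular if and only if the minimizer is unique and the shooting map has an invertible differential at $m^*(T)$. The regular positions form an open set, on which $z^*$ is smooth in $(t,u)$ and $c'$ can be chosen locally constant.
\end{lem}

Thus the minimizers are the equilibria of least potential, and neither they nor regularity depend on $\kappa$. By \eqref{convex} and \eqref{expand}, weakly coupled positions are regular. At a regular position, $V^*(t,x,u)$ denotes the value function for $h=\bm f_u(m^*(u))$.

\section{The Selection Theorems}

Our last hypothesis concerns the tails. Let $\gamma_*=\min_u\gamma(u)$, and recall that $s<1$.

\medskip\noindent
\emph{Assumption 4.} One of the following holds:
\begin{itemize}
\item[(a)] $s\Lambda<\gamma_*$;
\item[(b)] $\F=-\frac12|R_1(u)m|^2+l_1(u)\cdot m$ and $\G=-\frac12|R_2(u)m|^2+l_2(u)\cdot m$, with smooth matrices $R_1,R_2$ and vectors $l_1,l_2$.
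\end{itemize}

Every game satisfies (a) when $s$ is small. Put
\[
\delta=(N\e^d)^{-1/(2d+4)},\qquad\omega_N=\e^{s/2}+\delta/\e .
\]
Under Assumption 3 we have $\omega_N\to0$.

\begin{thm}\label{th:maxwell}
Suppose Assumptions 1, 2 and 4 hold. Let $O$ be a connected component of the set of regular positions which contains a weakly coupled position, and let $\mathcal C\subset O$ be compact. There is a constant $C$ with the following properties.
\begin{itemize}
\item[(i)] For $\e\in(0,1)$, every equilibrium of the long range game satisfies
\[
\int_{\mathcal C}\|m(u)-m^*(u)\|^2du\le C\e^{s/2}.
\]
\item[(ii)] If Assumption 3 also holds, the Nash equilibrium satisfies
\begin{gather*}
\E\int_{\mathcal C}\|\hat n(u)-m^*(u)\|^2du\le C\omega_N,\\
\frac1N\sum_{u_i\in\mathcal C}\E\int_0^T\big|\alpha^i(t,\X_t)-a^*\big(X_i(t),\nabla V^*(t,X_i(t),u_i),u_i\big)\big|^2dt\le C\omega_N,\\
\frac1N\sum_{u_i\in\mathcal C}\E\big|V^{N,i}(0,\X_0)-V^*(0,X_i(0),u_i)\big|\le C\omega_N^{1/2}.
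\end{gather*}
\end{itemize}
\end{thm}

The weakly coupled position cannot be omitted from (i): if the data do not depend on $u$, every local equilibrium is a constant equilibrium of the long range game. However, such a position can always be supplied and connected to the rest of the population.

Let $(L,f,g,m_0)$ be an ordinary mean field game, that is, data independent of $u$, with constants $\gamma$ and $\Lambda$. A \emph{label} is a pair $p=(\tau,\nu)\in\mathcal L:=(0,2)\times P^\circ(\S)$. It stands for the data
\begin{equation}\label{label}
\tau L(x,a/\tau),\qquad\tau f,\qquad g,\qquad\text{initial law }\nu .
\end{equation}
After a linear change of time, this is the given game with horizon $\tau T$ and initial law $\nu$. Let $\mathcal M(p)$ be the set of paths $m$ of its potential minimizers. Let $U(x,p)$ be the initial value of a player in state $x$ in one of them, chosen arbitrarily.

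We shall see that almost every label is regular. At such labels $U(y,p)-U(x,p)$ is the derivative of the least potential with respect to $\nu$ in the direction $\delta_y-\delta_x$. So $U$ is the counterpart of the solution of the master equation selected in \cite{CDe}.

Fix a diffeomorphism $\Theta:\R^q\to\mathcal L$ with $\Theta(0)=p_0:=(1,m_0)$. Fix a smooth $\zeta:[0,\infty)\to[0,1]$ such that $\zeta(t)=t$ near $0$, $\zeta'>0$ on $[0,\frac12)$, $\zeta(\frac12)=1$, $\zeta'<0$ on $(\frac12,1)$, and $\zeta=0$ on $[1,\infty)$. For $M>0$ and $0<r<\frac12$, assign to $u\in\T^q=[-\frac12,\frac12)^q$ the data \eqref{label} with label
\[
\pi(u)=\Theta\big(M\zeta(|u|/r)\,u/|u|\big).
\]
The map $\pi$ is smooth, and for $|u|\ge r$ the data are those of the given game.

\begin{thm}\label{th:select}
Let the mean field game satisfy Assumptions 1 and 2, and either $4s\Lambda<\gamma$ or Assumption 4(b). Let $\mathcal L_0\subset\mathcal L$ be a compact neighborhood of $p_0$. There is $M_0$ such that for all $M\ge M_0$ and $r\in(0,\frac12)$, under Assumption 3, the Nash equilibrium of the game with labels $\pi$ satisfies
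\begin{gather}
\E\int_{\pi^{-1}(\mathcal L_0)}\ \min_{m\in\mathcal M(\pi(u))}\|\hat n(u)-m\|\,du\longrightarrow0,\label{sel1}\\
\frac1N\sum_{|u_i|<r,\ \pi(u_i)\in\mathcal L_0}\E\big|V^{N,i}(0,\X_0)-U(X_i(0),\pi(u_i))\big|\longrightarrow0.\label{sel2}
\end{gather}
The set $\pi^{-1}(\mathcal L_0)$ contains all positions with $|u|\ge r$.
\end{thm}

\begin{rem}
The constant $M_0$ is computed from a priori bounds on the data. If the given game has a unique minimizer $m^*$, a diagonal argument gives radii $r_N\to0$ for which the global empirical measure $\frac1N\sum_i\delta_{X_i}=\int\hat n(u)\,du$ converges to $m^*$ in $\mathcal H$, in probability.
\end{rem}

\section{Examples}

\subsection{Attractive two body interactions}

Take $f=0$ and $g(x,m)=-\lambda m_x$, with $\lambda>0$. This is a Potts interaction of Kac type, with weight function $\varphi_\e*\varphi_\e$. Assumption 4(b) holds for every $\lambda$, so both theorems apply with any $s<1$.

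For large $\lambda$ the local game has at least $q$ equilibria. Indeed, fix $x$ and a flow with $m_x(T)\ge0.9$, taking $\kappa$ small enough to allow it. This flow has $|m(T)|^2\ge0.81$, while $m_x(T)=0.6$ implies $|m(T)|^2\le0.52$. So for large $\lambda$ the minimum of $\J$ under the constraint $m_x(T)\ge0.6$ is attained where the constraint is inactive. It is a local minimizer, hence an equilibrium by the argument of Lemma \ref{le:regular}.

\subsection{Kernels with compact support}

In this subsection only, the stable density is replaced by another kernel.

\begin{thm}\label{th:finite}
Let $d=1$, $q=3$, and let $\varphi$ be an even $C^1$ probability density supported in $[-1,1]$. There are data satisfying Assumptions 1 and 2 for which all positions are regular, some are weakly coupled, and for all small $\e$ the long range game has an equilibrium with $\int_{\T}\|m(u)-m^*(u)\|^2du\ge c_1$, where $c_1>0$ does not depend on $\e$.
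\end{thm}

\begin{proof}
Take $L$ and $m_0$ independent of $u$, and $\F=0$. Let $z^*$ be the best response to $0$, and $\mu^*$ its terminal law. Constant rates $a_{xy}=\nu_y$, with $\nu\in P^\circ(\S)$, give the terminal law $e^{-T}m_0+(1-e^{-T})\nu$. These laws fill an open subset of the two dimensional simplex. Choose in it a closed disc which does not contain $\mu^*$, with center $\mu_0$ and radius $3\varrho$.

Let $\Psi\ge0$ be smooth, equal to $1$ within distance $\varrho$ of $\mu_0$ and to $0$ beyond distance $2\varrho$. Set $\G(m,u)=\lambda\chi(u)\Psi(m)$, where $\chi\ge0$ is smooth, equal to $1$ on $[0,\frac12]$ and to $0$ near $\frac34$. Since $\G\ge0=\G(\mu^*,u)$, \eqref{convex} and \eqref{verif} show that all positions are regular, with minimizer $z^*$. Positions near $\frac34$ are weakly coupled.

We first work with $\e=1$ and $\chi=1$ on a circle of length $\ell$. Consider measurable families of flows starting from $m_0$, and write $n=\varphi*m(T)$. Minimize
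\[
I=\int_0^\ell\big[A(z(u))-A(z^*)+\lambda\Psi(n(u))\big]du
\]
among families such that $|n-\mu_0|\ge\varrho/2$ and $n$ winds once around $\mu_0$.

To get a competitor, move by convex combinations from $z^*$ to a flow ending at the point of the disc closest to $\mu^*$, go once around the boundary of the disc, and return. We take $\kappa$ small enough to allow these flows. If the loop is traversed slowly, over a fixed length $\ell_0$, and $z=z^*$ elsewhere, then $\Psi(n)=0$. So $\inf I\le C_1$, with $C_1$ independent of $\lambda$ and of $\ell\ge\ell_0$.

A minimizer exists by weak compactness, because $A$ is convex and the curves $n$ have a Lipschitz constant depending only on $\varphi$. For the same reason, if $|n-\mu_0|=\varrho/2$ somewhere then $I\ge c_2\lambda$, with $c_2=c_2(\varphi,\varrho)>0$. Fix $\lambda>C_1/c_2$. Then the constraint is inactive. Comparing with convex combinations shows that $z(u)$ is, for almost every $u$, the best response to the terminal cost $(\varphi*b)(u)$, where $b=\lambda\nabla\Psi(n)$. We may assume this for every $u$.

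By \eqref{convex}, $\int_0^\ell|n-\mu^*|^2\le2C_1/\gamma$. As $n$ is Lipschitz, for large $\ell$ there is an interval of length $6$, say $[-3,3]$, on which $n$ avoids the support of $\Psi$. Then $b=0$ on $[-3,3]$ and $z=z^*$ on $[-2,2]$. Therefore the family equal to the periodic solution on $[0,k\ell]$ and to $z^*$ elsewhere is an equilibrium on the line, for every integer $k\ge1$. Rescale by $\e$ and take $k=\lfloor1/(2\ell\e)\rfloor$. This gives an equilibrium on $\T$ with
\[
\int_\T\|m-m^*\|^2du\ge k\e\int_0^\ell|n-\mu^*|^2du .
\]
The last integral is positive, since $n$ is not constant, and $k\e\to1/(2\ell)$.
\end{proof}

\section{Proofs}

\subsection{Proofs of Proposition \ref{pr:nash} and Lemma \ref{le:regular}}

\begin{proof}[Proof of Proposition \ref{pr:nash}]
Let $\nabla^j$ be the discrete gradient in $x_j$. Given the strategies of the others, the Bellman equation of player $i$ is
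\[
-\partial_tV-\sum_{j\ne i}\alpha^j\cdot\nabla^jV+H(x_i,\nabla^iV,u_i)=F^N_i,\qquad V(T)=G^N_i .
\]
By Dynkin's formula, the cost of a strategy $\beta$ exceeds $V$ by the expected integral of $\gap(X_i,\beta,\nabla^iV,u_i)$. So $V$ is the value function, as long as it exists. Since $\min_aL=-H(x,0,u)$, this gives $|V|\le C_0$, and the solution is global.

The initial law has full support and the rates are integrable, so every configuration has positive probability at all times. By \eqref{gap}, a strategy is thus optimal if and only if it equals $a^*(x_i,\nabla^iV,u_i)$ for all $\x$ and almost all $t$. Hence Nash equilibria correspond to solutions of the system obtained by inserting these feedbacks in the $N$ Bellman equations. This is an ordinary differential equation with smooth coefficients and the a priori bound $C_0$, so it has exactly one solution.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:regular}]
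The set $\Z(u)$ is compact for uniform convergence of $m$ and weak convergence of $j$, and $\J_u$ is lower semicontinuous. So a minimizer $z$ exists. By convexity of $A_u$ and $\Z(u)$, it also minimizes $A_u+\la B_u'(m),\cdot\ra$, and by \eqref{verif} it is an equilibrium.

Let $u$ be regular. The minimizer is unique, because $m^*$ determines the best response. Suppose that the differential of the shooting map annihilates some $\mu\ne0$. Let $(V^\eta,z^\eta)$ be the backward solution from $m^*(T)+\eta\mu$. It is an equilibrium for the initial law $m^\eta(0)=m_0(u)+O(\eta^2)$. Let $\tilde z^\eta$ be its restart at $u$. By \eqref{expand},
\begin{gather*}
\partial_\eta\J_u(z^\eta)=V^\eta(0)\cdot\partial_\eta m^\eta(0),\\
\J_u(\tilde z^\eta)=\big[\J_u(z^\eta)+V^\eta(0)\cdot(m_0(u)-m^\eta(0))\big]+O(\eta^4).
\end{gather*}
The derivative of the bracket is $\partial_\eta V^\eta(0)\cdot(m_0(u)-m^\eta(0))=O(\eta^2)$. So $\J_u(\tilde z^\eta)-\J^*(u)=O(|\eta|^3)$, while $\tilde m^\eta(T)-m^*(T)=\eta\mu+O(\eta^2)$. This contradicts \eqref{growth}.

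Conversely, suppose that at $u_0$ the minimizer is unique and the differential is invertible. The implicit function theorem extends it to a smooth family of equilibria $z^*(u)$. For small $\eta\ge0$, consider the functional
\[
\J_u(z)-\tfrac\eta2\|m-m^*(u)\|^2,\qquad z\in\Z(u).
\]
Its minimizers are equilibria for the field $B'_u(m)-\eta(m-m^*(u))$, and so is $z^*(u)$. By compactness and uniqueness at $u_0$, their paths converge uniformly to $m^*(u_0)$ as $(u,\eta)\to(u_0,0)$. The implicit function theorem, applied to the perturbed shooting map with parameters $(u,\eta)$, shows that there is only one such equilibrium near $z^*(u_0)$. So for some $\eta>0$ and all $u$ near $u_0$ the minimizer is $z^*(u)$. This is \eqref{growth} with $c'=\eta/2$.
\end{proof}

\subsection{Proof of Theorem \ref{th:maxwell}}

The proof uses five lemmas. The first replaces the players by exact best responses to a random field. As in \cite{La}, it rests on the fact that few players can have a noticeable influence on a given observable. Flows may now be random, and ``adapted'' refers to the filtration of $\X$. Put $\hat b(u)=B'_u(\hat n(u))$.

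\begin{lem}\label{le:reduction}
There are adapted inner flows $z(u)\in\Z(u)$, with rates $a(t,u)$, such that for every $u$ and every adapted $\tilde z\in\Z(u)$
\begin{equation}\label{opt}
\E\big[A_u(z(u))+\la K\hat b(u),m(u)\ra\big]\le\E\big[A_u(\tilde z)+\la K\hat b(u),\tilde m\ra\big].
\end{equation}
Moreover
\begin{equation}\label{close}
\sup_u\E\|\hat n(u)-Km(u)\|^2+\sum_i\int_{C_i}\E\int_0^T|\alpha^i(t,\X_t)-a_{X_i(t)}(t,u)|^2dt\,du\le C\delta^2 .
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1.} Let $\mathcal A_t$ be the generator of $\X$. Consider an extra player at $u$ who observes $\X$, does not influence it, and pays $L$, $F^\e$ and $G^\e$. Her value function $W(t,\x;y,u)$ solves
\[
\partial_tW+\mathcal A_tW-H(y,\nabla W,u)+F^\e(y,\x,u)=0,\qquad W(T)=G^\e,
\]
where $\mathcal A_t$ acts on $\x$ and $\nabla$ acts on her own state $y$. As before $|W|\le C_0$, so her optimal rates are inner. Comparing costs under the same control shows that $W$ is $(C/\e)$-Lipschitz in $u$.

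Let $z(u)\in\Z(u)$ have the rates $a_y(t,u)=a^*(y,\nabla W(t,\X_t;y,u),u)$. These rates and flows are $(C/\e)$-Lipschitz in $u$ as well. For adapted $\tilde z\in\Z(u)$, the product rule for $\sum_y\tilde m_y(t)W(t,\X_t;y,u)$ gives
\[
\E\big[A_u(\tilde z)+\la\hat h(u),\tilde m\ra\big]=m_0(u)\cdot\E W(0,\X_0;\cdot,u)+\E\int_0^T\sum_y\tilde m_y\gap(y,\tilde a_y,\nabla W,u)\,dt,
\]
where $\hat h(u)=\int\varphi_\e(u-v)\bm f_v(\hat n(v))\,dv$. The field $\hat h-K\hat b$ does not depend on the state, so \eqref{opt} follows.

\emph{Step 2.} Group the cubes into rectangular blocks with sides between $\e\delta^2$ and $4\e\delta^2$. This is possible because $N(\e\delta^2)^d=\delta^{-4}\to\infty$. Fix a block, let $I$ be its set of players and $u_I$ its center, and write $W$ for $W(\cdot\,;\cdot,u_I)$. Then $|I|\ge\delta^{-4}$. Let $[\x^i,y']$ be $\x$ with $x_i$ replaced by $y'$, and set
\[
\Delta_i(t,\x)=\max_{y,y'}\big|W(t,[\x^i,y'];y)-W(t,\x;y)\big| .
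\]
For each $y$, the process $W(t,\X_t;y)$ and its drift are bounded uniformly in $N$. So its expected quadratic variation is bounded. All equilibrium rates are at least $\kappa$, whence
\begin{equation}\label{influence}
\sum_i\E\int_0^T\Delta_i(t,\X_t)^2dt\le C .
\end{equation}

Let player $i\in I$ use an inner feedback $\beta$, and let $\E^\beta$ be the corresponding expectation. Apply Dynkin's formula to $W(t,\X_t;X_i(t))$. A jump of $X_i$ changes both arguments, and the effect of the first change is at most $\Delta_i$. Using Assumption 3 and $(N\e^d)^{-1/d}\le\delta^2$, we find that her cost given $\X_0$ is
\begin{equation}\label{devcost}
W(0,\X_0;X_i(0))+\E^\beta\Big[\int_0^T\big(\gap(X_i,\beta,\nabla W,u_I)+O(\Delta_i)\big)dt\,\Big|\,\X_0\Big]+O(\delta^2).
\end{equation}
Only her own rates have changed, and they stay between fixed positive bounds. By Girsanov's formula, the density of the new law with respect to the equilibrium law is bounded in $L^2$, uniformly in $N$. Hence $\E^\beta\int\Delta_i\le C(\E\int\Delta_i^2)^{1/2}$.

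Now compare $\beta=\alpha^i$ with $\beta=a^*(x_i,\nabla W(t,\x;x_i),u_I)$, whose gap is zero. The Nash property and \eqref{influence} give
\begin{equation}\label{avgap}
\frac1{|I|}\sum_{i\in I}\E\int_0^T\gap(X_i,\alpha^i,\nabla W,u_I)\,dt\le C\delta^2+C|I|^{-1/2}\le C\delta^2 .
\end{equation}
By \eqref{gap}, this bounds the second term of \eqref{close}. For later use, \eqref{devcost} and \eqref{avgap} also give
\begin{equation}\label{values}
\sum_i\int_{C_i}\E\big|V^{N,i}(0,\X_0)-W(0,\X_0;X_i(0),u)\big|\,du\le C\delta^2 .
\end{equation}

\emph{Step 3.} The measure $m^I=|I|^{-1}\sum_{i\in I}\delta_{X_i}$ solves the same linear equation as $m(u_I)$, up to two errors. One is a drift bounded by $C|I|^{-1}\sum_{i\in I}|\alpha^i-a_{X_i}(t,u_I)|$. The other is a martingale of variance $O(1/|I|)$. The initial data differ by $O(\delta^2)$ in $L^2$. By \eqref{avgap} and the inequalities of Doob and Gronwall, $\E\sup_t|m^I(t)-m(t,u_I)|^2\le C\delta^2$.

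By \eqref{kernel}, the periodized kernel varies by a factor $1+O(\delta^2)$ across a block. So, up to $O(\delta^2)$, the difference $\hat n(u)-Km(u)$ is a convex combination of the differences $m^I-m(u_I)$. This proves \eqref{close}.
\end{proof}

From here on we treat (i) and (ii) together. In case (ii), $z$ is given by Lemma \ref{le:reduction} and $\omega=\omega_N$. In case (i), $z$ is the given equilibrium, $\hat n=Km$, $\delta=0$ and $\omega=\e^{s/2}$; then \eqref{opt} holds by definition. Put
\[
n=Km,\qquad b(u)=B_u'(n(u)),\qquad\psi^{kl}(v)=\partial_k\big(v_l\varphi(v)\big),
\]
so that $\E\|\hat b(u)-b(u)\|\le C\delta$. Define
\begin{align*}
e(u)&=\E\big[A_u(z(u))+B_u(n(u))\big]-\J^*(u),\\
\sigma(u)&=\E\big[\|m(u)\|^2-\|n(u)\|^2\big],\\
S_{kl}(u)&=\E\la b(u),(\psi^{kl}_\e*m)(u)\ra .
\end{align*}
These functions are uniformly bounded, and $S$ is symmetric. The average $Kz(u)$ is an inner flow with path $n(u)$. Let $\bar z(u)$ be its restart at $u$, and put $e_0(u)=\E\J_u(\bar z(u))-\J^*(u)\ge0$.

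We write $w_1\preceq w_2$ on an open set if $\int\chi(w_1-w_2)\le C_\chi\omega$ for every Lipschitz $\chi\ge0$ with compact support in that set. Here $C_\chi$ depends only on $\chi$ and the data. We write $w_1\approx w_2$ if both inequalities hold.

If $|\psi|\le C\varphi$, then $\int|\psi_\e(v)|\min(1,|v|)\,dv\le C\e^s$. So, for Lipschitz $\chi$ and bounded $w$,
\begin{equation}\label{comm}
\sup|\psi_\e*(\chi w)-\chi\,(\psi_\e*w)|\le C_\chi\,\e^s\sup|w| .
\end{equation}
This applies to $\varphi$, $\nabla\varphi$ and $\psi^{kl}$. Since $K$ is symmetric, it implies $Kw\approx w$ for uniformly bounded $w$. It also gives $\bar z=Kz+O(\e^s)$.

\begin{lem}\label{le:excess}
\begin{itemize}
\item[(a)] On $\T^d$ we have $\sigma\succeq0$ and $e\succeq\frac12\gamma_*\sigma+e_0$.
\item[(b)] At regular positions let $\rho=\E\|n-m^*\|^2$ and $\mathfrak d(u)=\E D_u(z(u)|z^*(u))$. Then $\rho+\mathfrak d\preceq Ce$ on every open set whose closure consists of regular positions.
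\item[(c)] We have $e\preceq0$ near every weakly coupled position.
\end{itemize}
\end{lem}

\begin{proof}
(a) We have $\sigma\approx\E[K\|m\|^2-\|n\|^2]$, which is a variance and so is nonnegative. Expand $A_u$ at $Kz(u)$ and average. The linear term drops out, and \eqref{convex} gives
\[
\int\varphi_\e(u-v)A_u(z(v))\,dv\ge A_u(Kz(u))+\frac{\gamma_*}2\big(K\|m\|^2-\|n\|^2\big)(u)-C\e^s .
\]
On the left, $A_u$ can be replaced by $A_v$ with an error $O(\e^s)$. The expectation of the left side is therefore $\approx\E A_u(z(u))$. Adding $\E B_u(n(u))-\J^*(u)$ to both sides proves the claim.

(b) Let $b^*(u)=B'_u(m^*(u))$. By \eqref{verif},
\begin{equation}\label{esplit}
e=\mathfrak d+\E\big[B_u(n)-B_u(m^*)-\la b^*,n-m^*\ra\big]+\E\la b^*,n-m\ra .
\end{equation}
The last term is $\approx0$, because $b^*$ is smooth. So $\mathfrak d\preceq e+\frac12\Lambda\rho$. By \eqref{growth}, $\rho\le Ce_0+C\e^s$, and $e_0\preceq e$ by (a).

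(c) On a small neighborhood choose constants $\lambda\ge\Lambda_-(u)$ and $\gamma'\le\gamma(u)$ with $2\lambda<\gamma'$. Take $\tilde z=z^*(u)$ in \eqref{opt}. By \eqref{comm},
\[
\E A_u(z)-A_u(z^*)\le\E\la K\hat b,m^*-m\ra\approx\E\la b,m^*-n\ra .
\]
Hence $e\preceq\E[B_u(n)+\la b,m^*-n\ra-B_u(m^*)]\le\frac12\lambda\rho$. On the other hand, $\E\|m-m^*\|^2\approx\sigma+\rho\succeq\rho$. So \eqref{convex} and \eqref{esplit} give $e\succeq\frac12(\gamma'-\lambda)\rho$. It follows that $\rho\preceq0$, and then that $e\preceq0$.
\end{proof}

The next lemma is the balance law. We write $S:\nabla\xi=\sum_{k,l}S_{kl}\partial_l\xi_k$.

\begin{lem}\label{le:balance}
Let $z^\circ(u)\in\Z(u)$ be deterministic flows, smooth in $(t,u)$ for $u$ in an open set $O'$. For almost every $u\in O'$ define
\[
Y(u)=\nabla_v\Big|_{v=u}\Big(\E\big[A_v\big(z(u)+z^\circ(v)-z^\circ(u)\big)+B_v\big(n(u)+m^\circ(v)-m^\circ(u)\big)\big]-\J^*(v)\Big).
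\]
For every $C^2$ vector field $\xi$ with compact support in $O'$,
\begin{equation}\label{balance}
\Big|\int\big(e\dv\xi+S:\nabla\xi+\xi\cdot Y\big)\Big|\le C_\xi\,\omega .
\end{equation}
If $\xi$ is supported in a compact set $\mathcal C'$ of regular positions, then
\begin{equation}\label{balance2}
\Big|\int\big(e\dv\xi+S:\nabla\xi\big)\Big|\le C_{\mathcal C'}\int|\xi|\,e+C_\xi\,\omega .
\end{equation}
\end{lem}

\begin{proof}
Write $Y=Y_A+Y_B-\nabla\J^*$, according to the three terms in its definition. Let $\Phi_\eta(u)=u+\eta\xi(u)$ and
\[
z^\eta(u)=z(\Phi_\eta(u))+z^\circ(u)-z^\circ(\Phi_\eta(u)),
\]
with $z^\eta=z$ outside the support of $\xi$. The flows $z$ are inner, so for small $|\eta|$ the flow $z^\eta(u)$ is an adapted element of $\Z(u)$. By \eqref{opt} and the symmetry of $K$, the function
\begin{equation}\label{variation}
\eta\longmapsto\E\int A_u(z^\eta(u))\,du+\E\int\la\hat b(u),Km^\eta(u)\ra\,du
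\end{equation}
has a minimum at $\eta=0$.

We change variables to $v=\Phi_\eta(u)$ in the first integral, and likewise inside the convolution. After this no derivative falls on $z$. The derivative of the first integral at $\eta=0$ is
\[
-\int\big(\E A_u(z(u))\dv\xi+\xi\cdot Y_A\big)du .
\]
The derivative of $Km^\eta(u)$ is
\[
n'(u)=\int_{\R^d}\big[\nabla\varphi_\e(u-v)\cdot\xi(v)-\varphi_\e(u-v)\dv\xi(v)\big]m(v)\,dv-K(\xi\cdot\nabla m^\circ)(u).
\]
It is bounded by $C/\e$, so replacing $\hat b$ by $b$ costs $O(\delta/\e)$. Next,
\[
\xi(v)=\xi(u)-\nabla\xi(u)(u-v)+O\big(\min(|u-v|,|u-v|^2)\big),
\]
and $|v||\nabla\varphi_\e(v)|\le C\varphi_\e(v)$. Therefore
\[
n'=\xi\cdot\nabla n-\xi\cdot\nabla m^\circ-\sum_{k,l}\partial_l\xi_k\,(\psi^{kl}_\e*m)+O(\e^s).
\]
The chain rule gives $\E\la b,\xi\cdot\nabla n-\xi\cdot\nabla m^\circ\ra=\xi\cdot\nabla[\E B_u(n(u))]-\xi\cdot Y_B$. So the derivative of the second integral in \eqref{variation} is
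\[
-\int\big(\E B_u(n(u))\dv\xi+\xi\cdot Y_B+S:\nabla\xi\big)du+O(\omega).
\]
The two derivatives add up to zero, and $\int\dv(\J^*\xi)=0$. This proves \eqref{balance}.

For \eqref{balance2}, choose $z^\circ=z^*$. Fix $u$, and put $w=z(u)-z^*(u)$ and $\mu=n(u)-m^*(u)$. By \eqref{verif}, the function differentiated in $Y$ is the expectation of
\[
\la b^*(v),n(u)-m(u)\ra+D_v\big(z^*(v)+w\,\big|\,z^*(v)\big)+\big[B_v(m^*(v)+\mu)-B_v(m^*(v))-\la b^*(v),\mu\ra\big].
\]
By \eqref{comm}, the first term contributes $O(\e^s)$ to $\int\xi\cdot Y$. The other two are first order Taylor remainders of smooth integrands, evaluated on a compact set. So their gradients in $v$ are bounded by $C\int_0^T|w|^2dt$ and $C\|\mu\|^2$. Finally $\int_0^T|w|^2dt\le CD_u(z|z^*)$ by \eqref{convex}. Thus
\[
\Big|\int\xi\cdot Y\Big|\le C_{\mathcal C'}\int|\xi|(\mathfrak d+\rho)+C_\xi\omega ,
\]
and Lemma \ref{le:excess}(b) concludes the proof.
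\end{proof}

We now come to the only step that uses Assumption 4. Let $s'=s\Lambda/\gamma_*$ in case (a), and $s'=s$ in case (b). In both cases $s'<1$.

\begin{lem}\label{le:elliptic}
For every Lipschitz $\chi:\T^d\to\R^d$,
\begin{equation}\label{elliptic}
\Big|\int\chi\cdot S\chi\Big|\le s'\int|\chi|^2e+C_\chi\,\omega .
\end{equation}
\end{lem}

\begin{proof}
For a random function $w$ on $\T^d$ with values in a Hilbert space, set
\[
[w]^2=\E\sum_{\theta\in2\pi\mathbb Z^d}|\e\theta|^s\|\widehat w(\theta)\|^2=c_{d,s}\,\e^s\,\E\int_{\T^d}\int_{\R^d}\frac{\|w(u+v)-w(u)\|^2}{|v|^{d+s}}\,dv\,du .
\]
The Fourier transform of $\psi^{kl}$ is $s\,\theta_k\theta_l|\theta|^{s-2}e^{-|\theta|^s}$, and the matrix $(\theta_k\theta_l/|\theta|^2)$ is a projection. So, for $d$-tuples $w=(w_k)$ and $\tilde w=(\tilde w_k)$,
\begin{equation}\label{fourier}
\Big|\E\int\sum_{k,l}\la\tilde w_k,\psi^{kl}_\e*w_l\ra\Big|\le s\,[\tilde w]\,[Kw],\qquad[Kw]^2\le\frac12\,\E\int\big(\|w\|^2-\|Kw\|^2\big).
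\end{equation}
The second inequality is $te^{-2t}\le(1-e^{-2t})/2$, applied to $t=|\e\theta|^s$. Below, $\chi m$ stands for the tuple $(\chi_km)_k$, and similarly for other products.

\emph{Case (a).} By \eqref{comm} and \eqref{fourier},
\[
\Big|\int\chi\cdot S\chi\Big|\le s\,[\chi b]\,[K(\chi m)]+C\e^s .
\]
The map $B_u'$ is $\Lambda$-Lipschitz in the path and Lipschitz in $u$. Hence
\[
\|(\chi b)(u+v)-(\chi b)(u)\|\le\Lambda\|(\chi n)(u+v)-(\chi n)(u)\|+C\min(1,|v|),
\]
which gives $[\chi b]\le\Lambda[\chi n]+C\e^{s/2}$. By \eqref{comm}, the function $\chi n-K(\chi m)$ is $O(\e^s)$ and its gradient is $O(\e^{s-1})$. The integral formula then gives $[\chi n-K(\chi m)]\le C\e^s$. Altogether,
\[
\Big|\int\chi\cdot S\chi\Big|\le s\Lambda\,[K(\chi m)]^2+C\e^{s/2}\le\frac{s\Lambda}2\int|\chi|^2\sigma+C\e^{s/2},
\]
and Lemma \ref{le:excess}(a) applies.

\emph{Case (b).} Here $B_u(m)=-\frac12\|Rm\|^2+\la l,m\ra$ and $b=-R^*Rn+l$, with $R$ and $l$ smooth in $u$. The kernels $\psi^{kl}$ have mean zero, so the term $l$ contributes $O(\e^s)$. For the other term, use \eqref{comm} and then \eqref{fourier} with $w=\chi Rm$ and $\tilde w=Kw$. This gives
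\[
\Big|\int\chi\cdot S\chi\Big|\le\frac s2\int|\chi|^2\sigma_R+C\e^s,\qquad\sigma_R:=\E\big[\|Rm\|^2-\|Rn\|^2\big].
\]
To conclude, note that $e=\E\J_u(z(u))-\J^*(u)+\frac12\sigma_R+\E\la l,n-m\ra\succeq\frac12\sigma_R$.
\end{proof}

The last lemma uses only the three properties in its statement. In particular it can be applied with $\omega=0$.

\begin{lem}\label{le:continuation}
Let $O'\subset\T^d$ be open and connected. Suppose that $e\succeq0$ on $O'$, that \eqref{elliptic} holds with $s'<1$, and that \eqref{balance2} holds for every compact $\mathcal C'\subset O'$. If $e\preceq0$ on a nonempty open subset of $O'$, then $e\preceq0$ on $O'$.
\end{lem}

\begin{proof}
Let $O_1$ be the union of the open subsets of $O'$ on which $e\preceq0$. A partition of unity shows that $e\preceq0$ on $O_1$. Take a small closed ball in $O'$, of radius $\varrho$, such that the concentric closed ball of radius $\varrho/2$ lies in $O_1$. We claim that the interior of the larger ball lies in $O_1$.

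Put the center at the origin. Let $h=(\varrho^2-|u|^2)_+$ and $\xi=-h^ku$, with $k\ge5$ to be chosen. Then
\[
\nabla\xi=2k\,\chi\otimes\chi-h^kI,\qquad\chi=h^{(k-1)/2}u .
\]
Apply \eqref{elliptic} to $\chi$, and to $h^{k/2}$ times each coordinate vector. Combined with \eqref{balance2}, this gives
\[
\int h^{k-1}\big[2k(1-s')|u|^2-C_1h\big]\,e\le C_k\,\omega ,
\]
where $C_1$ does not depend on $k$. Choose $k$ so that the bracket is at least $1$ for $|u|\ge\varrho/2$. Then the weight multiplying $e$ is at least $h^{k-1}-\chi_1$, for some Lipschitz $\chi_1\ge0$ with compact support in $O_1$. Since $e\succeq0$,
\[
\int h^{k-1}e\le\int\chi_1e+C\omega\le C\omega .
\]
Every test function with compact support in the open ball is bounded by a multiple of $h^{k-1}$. Using $e\succeq0$ once more, the claim follows.

If $O_1\ne O'$, then $O_1$ has a boundary point in $O'$. Choose a point of $O_1$ very close to it, and let $\varrho_0$ be the distance from the chosen point to the complement of $O_1$. The claim, with $\varrho=3\varrho_0/2$, gives a contradiction.
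\end{proof}

\begin{proof}[Proof of Theorem \ref{th:maxwell}]
By Lemmas \ref{le:excess}--\ref{le:continuation}, $e\preceq0$ on $O$. Let $\mathcal C'\subset O$ be a compact neighborhood of $\mathcal C$. Lemma \ref{le:excess}(b) gives $\int_{\mathcal C'}(\rho+\mathfrak d)\le C\omega$. With \eqref{convex}, this proves (i). With \eqref{close}, it proves the first estimate of (ii). The second follows from \eqref{close} and \eqref{convex}, because the $m_x$ are bounded below and $z^*$ is smooth.

For the third, compare the control problems which define $W$ and $V^*$. They differ only in the field, so for $u$ close to $\mathcal C$
\[
\E\max_y\big|W(0,\X_0;y,u)-V^*(0,y,u)\big|\le C\,\E\|\hat h(u)-\bm f_u(m^*(u))\|\le CK\big(\bm1_{\mathcal C'}\E\|\hat n-m^*\|\big)(u)+C\e^s .
\]
Integrate in $u$, and use the first estimate of (ii) and \eqref{values}.
\end{proof}

\subsection{Proof of Theorem \ref{th:select}}

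The data \eqref{label} satisfy Assumptions 1 and 2. Their convexity constant is $\gamma/\tau\ge\gamma/2$, and their Hessians are bounded by $\max(1,\tau)\Lambda\le2\Lambda$. The structure in Assumption 4(b) is preserved too. So Assumption 4 holds for the game with labels $\pi$.

Choose $\tau_0\in(0,1)$, smaller than every $\tau$ occurring in $\mathcal L_0$, with $2\Lambda\tau_0<\gamma$. Labels with $\tau=\tau_0$ are weakly coupled. In Steps 1 and 2 we view a label as the given game with horizon $\tau T$, and we use one $\kappa$ for all horizons up to $2T$. By Lemma \ref{le:regular}, this does not affect regularity.

\emph{Step 1: almost every label is regular.} Fix $\tau$. By Sard's theorem, almost every $\nu$ is a regular value of the shooting map. The least potential is locally Lipschitz in $\nu$, so it is differentiable almost everywhere. Restarting a minimizer from $\nu+\mu$ and using \eqref{expand}, we get
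\[
\J^*(\nu+\mu)\le\J^*(\nu)+V(0)\cdot\mu+O(|\mu|^2).
\]
At a point of differentiability this identifies $V(0)$ with the gradient of $\J^*$, up to an additive constant. All minimizers then solve the same initial value problem for $(\nabla V,m)$, so they coincide. By Lemma \ref{le:regular}, almost every $\nu$ is regular. The set of regular labels is open by the same lemma, and Fubini's theorem applies.

\emph{Step 2: regular labels are connected to weak coupling.} Let $(\tau,\nu)\in\mathcal L_0$ be regular, with minimizer $m^*$. Consider the curve
\[
t\longmapsto\big(\tau-t/T,\ m^*(t)\big),\qquad0\le t\le(\tau-\tau_0)T .
\]
Every point of it is regular. Indeed, a flow starting from $m^*(t)$ can be appended to the minimizer on $[0,t]$, so \eqref{growth} is inherited. The curve ends at a weakly coupled label.

Since $m^*_x(t)\ge e^{-2qT/\kappa}\nu_x$, all these curves lie in one compact subset of $\mathcal L$. Choose $M_0$ so that this set is contained in the image under $\Theta$ of the open ball of radius $M_0$.

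Let $M\ge M_0$. The map $\pi$ sends each of the compact sets $\{|u|\le r/2\}$ and $\{|u|\ge r/2\}$ onto the image of the closed ball of radius $M$. In both cases its fibers are connected: they are points, or the set $\{|u|\ge r\}$. So in each of the two sets the preimage of a curve as above is connected.

Let $O_*$ be the union of the components of the regular set which contain a weakly coupled position. We have shown that every regular position in $\pi^{-1}(\mathcal L_0)$ belongs to $O_*$.

\emph{Step 3: inside the ball.} On $\{|u|<r,\ |u|\ne r/2\}$ the map $\pi$ is a local diffeomorphism. By Steps 1 and 2, the compact set
\[
\big(\pi^{-1}(\mathcal L_0)\cap\{|u|\le r\}\big)\setminus O_*
\]
has measure zero. A small open neighborhood of it has small measure, and for large $N$ contains a small fraction of the players. What remains of $\pi^{-1}(\mathcal L_0)\cap\{|u|\le r\}$ is a compact subset of $O_*$. It meets finitely many components, and Theorem \ref{th:maxwell} applies to each. All quantities involved are bounded. This proves \eqref{sel2}, and the part of \eqref{sel1} with $|u|<r$.

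\emph{Step 4: outside the ball.} The label $p_0$ need not be regular, so a separate argument is required. Apply Lemma \ref{le:balance} on the whole torus, taking for $z^\circ(u)$ the flow with all rates equal to $1$. Then $Y$ is uniformly bounded. It vanishes for $|u|>r$, where the data are constant.

Along a subsequence, let $e_\infty$, $S_\infty$, $Y_\infty$ be weak-$*$ limits in $L^\infty$ of $e$, $S$, $Y$. They satisfy \eqref{balance} and \eqref{elliptic} with $\omega=0$, and $e_\infty\ge0$. The proof of Theorem \ref{th:maxwell} shows that $e_\infty=0$ almost everywhere on $O_*$.

Choose $r'<r$ so that $\pi$ maps the annulus $\{r'<|u|<r\}$ into $\mathcal L_0$. By Step 3, $e_\infty=0$ almost everywhere on this annulus. Then $S_\infty=0$ there by \eqref{elliptic}, and $Y_\infty=0$ there by \eqref{balance}. Hence $Y_\infty=0$ almost everywhere on the connected open set $O'=\{|u|>r'\}$. Lemma \ref{le:continuation}, with $\omega=0$, gives $e_\infty=0$ on $O'$.

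This holds for every such subsequence, so Lemma \ref{le:excess}(a) gives $\int_{|u|\ge r}e_0\to0$. By compactness and lower semicontinuity, a flow whose potential is close to the minimum for the label $p_0$ has its path close to $\mathcal M(p_0)$. So the distance from $\bar m(u)$ to $\mathcal M(p_0)$ tends to zero in mean over $\{|u|\ge r\}$. Finally $\E\|\hat n(u)-\bar m(u)\|\le C(\delta+\e^s)$ by \eqref{close}. This completes the proof of \eqref{sel1}. \qed

\end{document}
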